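# Tight semidefinite relaxations of multi-mode quadratic tensor programs: a linear programming criterion up to a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider homogeneous quadratic programs in a tensor variable whose coefficient matrices act on all modes, one mode at a time. Tightness of their semidefinite programming (SDP) relaxation depends on which tuples of matrices are the Gram matrices of the unfoldings of a tensor. This is the inverse problem for multilinear singular values, also known as the one-body quantum marginal problem. We solve it up to a constant factor. To $d$ normalized spectra we attach the value $\kappa$ of an explicit linear program. We prove that the least number of order-$d$ tensors whose Gram matrices add up to matrices with these spectra lies between $\kappa$ and $\lceil C_d\kappa\rceil$, where the (large) constant $C_d$ depends only on $d$. Thus a single tensor exists if $\kappa\le 1/C_d$, and only if $\kappa\le1$. For fixed $d$, the tensors are constructed in polynomially many arithmetic operations and square roots. This gives necessary and sufficient conditions for tightness that agree up to the factor $C_d$, for any number of constraints. For $n\times n\times n$ tensors, we also show that there is no gap if the relaxation has an optimal solution whose three matrices have stable rank at least $\sqrt{8n}+21$. The order $\sqrt n$ is best possible.

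**Keywords** quadratic tensor programming, SDP relaxation, rank reduction, multilinear singular values, quantum marginal problem

**MSC(2000):** 15A69, 90C20, 90C22, 90C26

## 1. Introduction

A tensor of order $d$ is an array with $d$ indices, and each index, or mode, gives a way to unfold it into a matrix. For $\mathcal X\in\mathbb R^{n_1\times\cdots\times n_d}$, let $X_{(s)}$ be the unfolding whose rows are indexed by mode $s$, and let
$$G_s(\mathcal X)=X_{(s)}X_{(s)}^T$$
be its Gram matrix. In signal processing, the eigenvalues of $G_s(\mathcal X)$ are the squared multilinear singular values. In quantum mechanics, the matrices $G_s(\mathcal X)$ are the one-body marginals of the state $\mathcal X$. The mode-$s$ product with a symmetric matrix satisfies $\langle\mathcal X,\mathcal X\times_sA\rangle=A\bullet G_s(\mathcal X)$.

This paper studies the nonconvex problem
$$
(\mathrm{QTP}_R)\qquad
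\begin{aligned}
\min\ \ &\sum_{l=1}^R\sum_{s=1}^d\langle\mathcal X^l,\mathcal X^l\times_sA_s^0\rangle\\
\text{s.t.}\ \ &\sum_{l=1}^R\sum_{s=1}^d\langle\mathcal X^l,\mathcal X^l\times_sA_s^p\rangle\le\alpha^p,\quad p=1,\dots,m,
\end{aligned}
$$
where $d\ge2$, the matrices $A_s^p$ are symmetric, and $\mathcal X^1,\dots,\mathcal X^R\in\mathbb R^{n_1\times\cdots\times n_d}$. The main case is a single third-order tensor, that is, $d=3$ and $R=1$.

Yang, Yang and Zhao [24] asked how far the tightness results for vector and matrix variables extend to third-order tensors. Their homogeneous problem is the main case above with $A_2^p=A_3^p=0$. Only one mode is then involved, and unfolding gives a quadratic matrix program in the sense of Beck [2]. The known tightness results for such programs either bound the number of constraints [1, 2, 19, 23, 24] or restrict the signs of the data [15, 24]. When all modes are involved, a different question arises: *which tuples of positive semidefinite matrices are the Gram matrices of one tensor?*

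Hackbusch and Uschmajew [13] posed this question for real tensors. Over the complex numbers, the feasible spectra form a polytope, called the Kronecker polytope when $d=3$. Its inequalities were described by Klyachko [16], Ressayre [20], and Vergne and Walter [22], but their number grows rapidly with the dimensions. Membership is in $\mathrm{NP}\cap\mathrm{coNP}$ [5]. Scaling algorithms decide it up to an additive error $\varepsilon$ in time polynomial in $1/\varepsilon$ [6]; see also [10]. Explicit results in all dimensions cover uniform spectra [3], two uniform spectra of equal length [4], the largest singular values of cubic tensors [11], and families of necessary inequalities [18]. The least possible $R$ is the least rank of a mixed state with given marginals. Li, Poon and Wang [17] determined it for one prescribed marginal and raised the question for two.

We show that one linear program answers both questions for arbitrary spectra, up to a factor depending only on $d$. Its value $\kappa$ is a lower bound for the least $R$, and $\lceil C_d\kappa\rceil$ is an upper bound. The tensors we construct have exactly the prescribed Gram matrices. As far as we know, no explicit necessary condition was previously known to be sufficient up to a dimension-free constant, even for $d=3$. The constant in our proof is large, and we do not decide the existence of a single tensor when $1/C_d<\kappa\le1$. Linear terms in $(\mathrm{QTP}_R)$ are not treated.

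In section 2 we introduce the relaxation and the linear program, and derive the tightness results. Section 3 contains the construction on which they rest. Section 4 gives a class of problems without gap, with a small explicit constant in the cubic case.

We write tensors as calligraphic capitals, $A\bullet B=\operatorname{Tr}A^TB$, and $\mathbb S^n_+$ for the positive semidefinite cone. The *stable rank* of a nonzero $U\succeq0$ is $\operatorname{Tr}U/\lambda_{\max}(U)$. A *spectrum* is a nonincreasing vector of positive numbers with sum 1. In a product of $d$ finite sets, a *line in direction $u$* is a subset obtained by fixing all coordinates except the $u$th. Logarithms are to base 2, and $v_{\min}(P)$ is the optimal value of a problem $(P)$.

## 2. Semidefinite relaxation of the multi-mode problem and tightness results

The matrices $U_s=\sum_lG_s(\mathcal X^l)$ are positive semidefinite and have equal traces. This leads to the relaxation
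$$
(\mathrm{SDP})\qquad
\begin{aligned}
\min\ \ &\sum_sA_s^0\bullet U_s\\
\text{s.t.}\ \ &\sum_sA_s^p\bullet U_s\le\alpha^p,\quad p=1,\dots,m,\\
&\operatorname{Tr}U_1=\dots=\operatorname{Tr}U_d,\qquad U_s\in\mathbb S_+^{n_s}.
\end{aligned}
$$
It is equivalent to the usual relaxation with the variable $Y=\sum_l\operatorname{vec}(\mathcal X^l)\operatorname{vec}(\mathcal X^l)^T$. Indeed, the $U_s$ are the partial traces of $Y$, and a tuple with common trace $\tau>0$ comes from $Y=\tau^{1-d}U_1\otimes\cdots\otimes U_d$. We call (SDP) *tight* for $(\mathrm{QTP}_R)$ if the latter has a feasible point of value $v_{\min}(\mathrm{SDP})$.

Let $\lambda=(\lambda^1,\dots,\lambda^d)$ be spectra of lengths $r_1,\dots,r_d$. Denote by $R(\lambda)$ the least $R$ for which there are real tensors with
$$\sum_{l=1}^RG_s(\mathcal X^l)=\operatorname{diag}(\lambda^s),\qquad s=1,\dots,d.\tag{2.1}$$
For a feasible $U=(U_1,\dots,U_d)$ with trace $\tau>0$, let $\lambda(U)$ list the positive eigenvalues of the matrices $U_s/\tau$. An orthogonal change of basis in mode $s$ conjugates $G_s$ and leaves the other Gram matrices unchanged. Also, a zero diagonal entry of $G_s$ means a zero slice. Hence $U$ comes from $R$ tensors if and only if $R\ge R(\lambda(U))$.

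**Definition 2.1**

A *coupling* of $\lambda$ is a nonnegative $r_1\times\cdots\times r_d$ tensor $\mathcal P$ whose $s$th marginal is $\lambda^s$ for every $s$. Let $\kappa(\lambda)$ be the value of the linear program
$$
\begin{aligned}
\min\ \ &\kappa\\
\text{s.t.}\ \ &\mathcal P\text{ is a coupling of }\lambda,\\
&\sum_{i\in\Gamma}\frac{\mathcal P_i}{\lambda^s_{i_s}}\le\kappa\quad\text{for every line }\Gamma\text{ and every mode }s.
\end{aligned}\tag{2.2}
$$
We write $\kappa(U)=\kappa(\lambda(U))$, and put $\kappa(U)=0$ for $U=0$.

For fixed $d$, this program has polynomial size. Its first property is elementary.

**Proposition 2.1**

*If real or complex tensors $\mathcal X^1,\dots,\mathcal X^R$ satisfy (2.1), with Hermitian Gram matrices in the complex case, then $\kappa(\lambda)\le R$.*

*Proof.* The diagonal of (2.1) shows that $\mathcal P_i=\sum_l|\mathcal X^l_i|^2$ is a coupling. Let $\Gamma$ have direction $u$. If $s\ne u$, then $i_s$ is constant on $\Gamma$, so the sum in (2.2) is at most 1. If $s=u$, consider
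$$\operatorname{diag}(\lambda^u)^{-1/2}\big(X^1_{(u)},\dots,X^R_{(u)}\big).$$
This matrix has orthonormal rows, so its columns have norm at most 1. The sum in (2.2) is the sum of the squared norms of $R$ of these columns. $\square$

Our main result is that this condition is also sufficient, up to a constant.

**Theorem 2.1**

*For every $d\ge2$ there is a constant $C_d$ such that all $d$-tuples of spectra, of any lengths, satisfy*
$$\kappa(\lambda)\le R(\lambda)\le\lceil C_d\,\kappa(\lambda)\rceil .$$
*The same bounds hold if complex tensors are allowed. In particular, a single tensor with spectra $\lambda$ exists if $\kappa(\lambda)\le1/C_d$, and does not exist if $\kappa(\lambda)>1$.*

*Proof.* The lower bound is Proposition 2.1. The upper bound is Theorem 3.1 below. $\square$

**Theorem 2.2**

*Suppose that (SDP) is solvable, and let $m$ be arbitrary.*

1. *If some optimal $U$ has $\kappa(U)\le R/C_d$, then (SDP) is tight for $(\mathrm{QTP}_R)$.*
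2. *If every optimal $U$ has $\kappa(U)>R$, then it is not tight.*

*Hence, if $\kappa^*$ is the infimum of $\kappa(U)$ over the optimal solutions, the least $R$ for which (SDP) is tight lies between $\kappa^*$ and $\lfloor C_d\kappa^*\rfloor+1$.*

*Proof.* Tightness means that some optimal $U$ comes from $R$ tensors. The tuple $U=0$ always does, and Theorem 2.1 applies to every other $U$. For the last claim, note that $\lfloor C_d\kappa^*\rfloor+1>C_d\kappa^*$. $\square$

The factor $C_3$ has a direct meaning. Let $\lambda^{[k]}$ be obtained from $\lambda$ by replacing every entry $x$ with $k$ entries $x/k$. In quantum terms, each party receives a maximally mixed system of dimension $k$.

**Corollary 2.1**

*Let $d=3$. Then $\kappa(\lambda^{[k]})=\kappa(\lambda)/k$. Hence a single tensor with spectra $\lambda^{[k]}$ exists if $k\ge C_3\kappa(\lambda)$, and only if $k\ge\kappa(\lambda)$.*

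*Proof.* Splitting each entry of a coupling into $k^3$ equal parts divides every sum in (2.2) by $k$. Conversely, given a coupling of $\lambda^{[k]}$, merge each such block of $k^3$ entries. Every new sum in (2.2) is $1/k$ times the total of $k^2$ old sums. This proves the identity, and Theorem 2.1 gives the rest. $\square$

Thus the Kronecker polytope lies between the sets $\{\kappa\le1/C_3\}$ and $\{\kappa\le1\}$. A bounded number of maximally mixed qubits per party moves every point of the outer set into the inner one.

## 3. A polynomial-time construction of tensors with prescribed Gram matrices

We build the tensors as sums of rank-one terms, which we call *atoms*. Suppose that any two atoms of the same tensor are orthogonal in two modes. Then the cross terms disappear from all Gram matrices, and the modes can be treated one at a time. Such decompositions are called two-orthogonal [21]. They generalize the free supports used by Franz [12].

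The construction has three parts. Lemma 3.4 rounds a coupling to atoms on a logarithmic grid. Lemma 3.5 reproduces one spectrum exactly while making a sparse set of pairs of atoms orthogonal. Theorem 3.1 applies this to the modes in turn. The idea of correcting a spectrum by local exchanges also appears in the spectral tetris construction of frames [7].

We begin with three standard facts.

**Lemma 3.1**

*Let $E$ be a finite set. Give each $e\in E$ a weight $w_e>0$, a color in $\{1,\dots,R\}$ and unit vectors $y_e^1,\dots,y_e^d$, such that $\sum_ew_ey_e^s(y_e^s)^T=\operatorname{diag}(\lambda^s)$ for all $s$. Suppose that any two distinct atoms of the same color are orthogonal in at least two modes. Then (2.1) holds for*
$$\mathcal X^l=\sum_{e\text{ of color }l}\sqrt{w_e}\;y_e^1\otimes\cdots\otimes y_e^d .$$

*Proof.* The term of $G_u(\mathcal X^l)$ that belongs to a pair $e,e'$ contains the factor $\prod_{s\ne u}\langle y_e^s,y_{e'}^s\rangle$. This factor is 1 if $e=e'$ and 0 otherwise. $\square$

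**Lemma 3.2**

*Let $D\succeq0$ be diagonal, with trace $L>0$ and rank at most an integer $\rho$. Let positive weights $w_e\le L/\rho$ have sum $L$. Then there are unit vectors $y_e$ in the range of $D$ with $\sum_ew_ey_ey_e^T=D$.*

*Proof.* There are at least $\rho$ weights. The $j$ largest have sum at most $\min\{jL/\rho,L\}$, which is at most the sum of the $j$ largest eigenvalues of $D$. Horn's theorem [14] states that a real symmetric matrix with given eigenvalues and diagonal exists whenever the eigenvalues majorize the diagonal. So there is such a matrix with diagonal $(w_e)$ and the same nonzero eigenvalues as $D$. Write it as $V^TV$ with $VV^T=D$. The columns of $V$ are the vectors $\sqrt{w_e}\,y_e$. $\square$

The matrix $V$ can be computed by linearly many plane rotations [8]. The next fact is the one-dimensional Steinitz lemma.

**Lemma 3.3**

*Numbers in $[0,\sigma]$ with mean $\mu$ can be ordered so that any $j$ consecutive ones have a sum within $\sigma$ of $j\mu$.*

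*Proof.* Subtract $\mu$ from each number. Take next a nonnegative number if the current partial sum is at most 0, and a negative number otherwise. This is possible because the total is 0. All partial sums stay in $[-\mu,\sigma-\mu]$. $\square$

From now on, $\gamma=2^{-8}$. For a single spectrum $(\lambda_1,\dots,\lambda_r)$, put $a_{\max}=\lfloor\log r\rfloor$ and pad the spectrum with zeros. Write $\lambda(O)=\sum_{i\in O}\lambda_i$. For $0\le a\le a_{\max}$ define
$$B_a=\{2^a,\dots,2^{a+1}-1\},\qquad\sigma_a=\lambda_{2^a}>0,\qquad\Lambda_a=\lambda(B_a).$$

**Definition 3.1**

Atoms with weights $w_e>0$ and *levels* $a(e)\in\{0,\dots,a_{\max}\}$ *fit* the spectrum if $w_e\le2^{-14}\sigma_{a(e)}$ for all $e$, and
$$\sum_{e:\,a(e)\ge a}w_e=\sum_{i\ge2^a}\lambda_i+h_a\qquad(0\le a\le a_{\max}),$$
where $h_0=0$ and $\gamma2^a\sigma_a\le h_a\le2\gamma2^a\sigma_a$ for $a\ge1$.

The surplus $h_a$ is the mass that the atoms of level $a$ will pass to the block $B_{a-1}$. It provides the slack needed to hit every eigenvalue exactly, however fast the spectrum decays.

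For $d$ spectra, we mark these quantities with a superscript $s$. The level vectors $a=(a_1,\dots,a_d)$ form the *level grid*, whose points we call *cells*. For a line $\Gamma$ of this grid in direction $u$, put $N(\Gamma)=\prod_{s\ne u}2^{a_s}$.

**Lemma 3.4**

*For $d\ge2$ and $0<\eta<1$, there is $c=c(d,\eta)>0$ with the following property. If $\kappa(\lambda)\le cR$, then there is a finite set of weighted atoms, each placed in a cell, such that:*

1. *for each $s$, the weights and the levels $a_s(e)$ fit $\lambda^s$;*
2. *apart from at most one exceptional atom, every line $\Gamma$ of the level grid contains at most $\eta RN(\Gamma)$ atoms.*

*Proof.* Choose $K\ge2^{14}$ such that $(a^{d-1}+1)/K\le\gamma2^a$ for all integers $a\ge1$. Choose $Q\ge1$ such that $2+\log z\le\eta z/2$ for all $z\ge Q$. Define $c$ by
$$d2^dKc=\min\Big\{\frac\eta4,\ \frac1{dQ(1+\log Q)^{d-1}}\Big\}.$$

*Step 1: a distribution on cells.* Draw a multi-index $i$ from an optimal coupling $\mathcal P$. Independently in each mode, give an index $i_s\in B_a$ the level $a+1$ with probability $4\gamma\sigma^s_{a+1}/\lambda^s_{i_s}$, and the level $a$ otherwise. In the last block the level is always $a$. Let $q$ be the distribution of the resulting cell. For $1\le a\le a^s_{\max}$,
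$$\Pr(a_s\ge a)=\sum_{j\ge2^a}\lambda_j^s+2\gamma2^a\sigma_a^s.\tag{3.1}$$
Also $\mathbf E[1/\sigma^s_{a_s}\mid i]\le(1+4\gamma)/\lambda^s_{i_s}\le2/\lambda^s_{i_s}$.

Let $\Gamma$ be a line of the level grid in direction $u$. The cell can lie on $\Gamma$ only if $i_j<2^{a_j+1}$ for all $j\ne u$. These multi-indices lie on at most $2^{d-1}N(\Gamma)$ lines of the index grid. So (2.2) gives
$$\sum_{a\in\Gamma}q(a)/\sigma^s_{a_s}\le2^d\kappa(\lambda)N(\Gamma)\qquad\text{for every }s.$$
Put $\omega(a)=\min_s\sigma^s_{a_s}/K$ and $x(a)=q(a)/\omega(a)$. Then $\omega$ is nonincreasing in each coordinate, and
$$x(\Gamma):=\sum_{a\in\Gamma}x(a)\le d2^dKc\,RN(\Gamma).\tag{3.2}$$

*Step 2: rounding.* Call a line *short* if $RN(\Gamma)\le Q$. There are at most $d(1+\log Q)^{d-1}$ short lines. By (3.2), the cells on short lines have total $x$-value at most 1. If their total $q$-mass is positive, make it the exceptional atom and place it in the cell $(0,\dots,0)$.

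Split the mass of each other cell with $x(a)\ge1/2$ into $\lceil x(a)\rceil\le2x(a)$ equal atoms, which stay in that cell.

Assign each remaining cell of positive mass to a direction $u$ in which its coordinate is largest. On each line, list the cells assigned to the direction of that line, by increasing coordinate. Cut the list into consecutive groups with $x$-sum in $[1/2,1)$, except that the last group may have a smaller sum. The mass of each group becomes one atom, placed in the first cell of the group.

*Step 3: the atoms fit.* Since $\omega$ is nonincreasing, every atom in a cell $a$ has weight at most $\omega(a)$. The total weight is 1, and mass has moved only to lower levels.

Fix a mode $s$ and a level $a\ge1$, and consider the mass whose $s$th level has dropped from at least $a$ to below $a$. The exceptional atom accounts for at most $\sigma_a^s/K$ of it. The rest comes from groups in direction $s$ that straddle $a$. Each such group moves at most $\sigma_a^s/K$, and each line has at most one. The fixed coordinates of such a line are all below $a$, because the $s$th coordinate of the group's first cell is a largest one. So there are at most $a^{d-1}$ such lines.

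The total loss is therefore at most $(a^{d-1}+1)\sigma^s_a/K\le\gamma2^a\sigma_a^s$. Together with (3.1), this proves statement 1.

*Step 4: counting.* A short line contains no nonexceptional atom. Let $\Gamma$ be any other line, with direction $u$. Its split cells and its own groups give at most $2x(\Gamma)+1$ atoms. Any other nonexceptional atom on $\Gamma$ comes from a group in a direction $u'\ne u$. The first cell of that group has $a_u\le a_{u'}\le\log N(\Gamma)$, and each cell belongs to at most one group. So $\Gamma$ contains at most
$$2x(\Gamma)+2+\log N(\Gamma)\le\eta RN(\Gamma)$$
nonexceptional atoms. $\square$

We return to a single spectrum and attach a rooted tree to it. Level $a$ of the tree has $k_a=\max\{1,2^{a-12}\}$ nodes. For $a<a_{\max}$, each of them has $k_{a+1}/k_a\in\{1,2\}$ children. Two nodes are *near* if they are equal, are siblings, or are parent and child. Each node is near at most five nodes, and at most two of these lie on any one level.

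**Lemma 3.5**

*Suppose that a set $E$ of atoms fits $(\lambda_1,\dots,\lambda_r)$. Let $H$ be a graph on $E$ whose edges join levels differing by at most 1, and in which each $e$ has degree at most $2^{-20}2^{a(e)}$. Then each atom can be given a node $t(e)$ on level $a(e)$ and a unit vector $y_e\in\mathbb R^r$ such that:*

1. *$\sum_ew_ey_ey_e^T=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$;*
2. *$y_e\perp y_{e'}$ whenever $t(e)$ and $t(e')$ are not near;*
3. *$t(e)$ and $t(e')$ are not near whenever $ee'$ is an edge of $H$.*

*Proof.* Put $h_{a_{\max}+1}=0$ and $\rho_a=2^a/k_a=\min\{2^a,2^{12}\}$. The atoms of level $a$ have total weight $W_a=\Lambda_a+h_a-h_{a+1}$. For $a<a_{\max}$,
$$h_{a+1}\le4\gamma2^a\sigma_{a+1}\le4\gamma\Lambda_a.\tag{3.3}$$
Hence, for all $a$,
$$(1-4\gamma)(\Lambda_a+h_a)\le W_a\le\Lambda_a+h_a,\qquad W_a\ge\gamma2^a\sigma_a.\tag{3.4}$$
The last bound follows from $W_a\ge h_a$ if $a\ge1$, and from $\Lambda_0=\sigma_0$ if $a=0$.

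*Step 1: placing the atoms.* Give an atom of level $a$ the *size* $v_e=k_aw_e/W_a$. Level $a$ has total size $k_a$, and $v_e\le2^{-6}$ by (3.4). The degrees on level $a$ are at most $\gamma k_a$.

Let $\varphi(e)$ be the total size of the neighbors of $e$ in $H$. Then
$$\sum_{a(e)=a}\varphi(e)\le\sum_{|a(e')-a|\le1}v_{e'}\deg(e')\le6\gamma k_a^2 .$$
Call an atom of level $a$ *expensive* if $\varphi(e)>24\gamma k_av_e$. The expensive atoms of level $a$ have total size at most $k_a/4$.

First go through all nodes in any order. At a node $t$ of level $a$, add atoms one at a time until their total size reaches $1/4$. Use only unplaced, inexpensive atoms of level $a$ that have no neighbor at a node near $t$. During this phase every node holds size less than $3/8$. So the atoms of level $a$ that are unavailable, because they are placed, expensive or blocked by a neighbor, have total size at most
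$$\frac38k_a+\frac14k_a+5\cdot\frac38\cdot48\gamma k_a<k_a .$$
Thus an available atom always exists.

Then place the remaining atoms one at a time. For an atom of level $a$, its neighbors rule out at most $2\gamma k_a$ nodes of that level. Fewer than $k_a/2$ nodes hold size greater than 2. Put the atom at any other node of level $a$.

Statement 3 now holds, and the weight $L_t$ at a node $t$ of level $a$ satisfies
$$\frac{W_a}{4k_a}\le L_t\le\frac{3W_a}{k_a}.\tag{3.5}$$

*Step 2: distributing the eigenvalues.* Working from the last level to the root, we partition $B_a$ into sets $O_t$, one for each node $t$ of level $a$. We also choose the mass $f_t$ that $t$ passes to its parent. Write $F_t$ for the sum of $f_{t'}$ over the children $t'$ of $t$. We require
$$L_t+F_t=\lambda(O_t)+f_t,\qquad\sum_{t\text{ on level }a}f_t=h_a,\qquad0\le f_t\le\frac{8h_a}{k_a},\qquad\frac{\rho_a}8\le|O_t|\le5\rho_a.\tag{3.6}$$

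On the last level $F_t=0$. On any other level, (3.6) for level $a+1$ and (3.3) give
$$F_t\le\frac{8h_{a+1}}{k_a}\le\frac{\rho_a\sigma_{a+1}}8\le\frac{\Lambda_a}{8k_a}.\tag{3.7}$$
The numbers $\pi_t=(L_t+F_t)/(\Lambda_a+h_a)$ sum to 1 over level $a$. By (3.4), (3.5) and (3.7), they lie in $[1/(5k_a),\,4/k_a]$.

If $k_a=1$, take $O_t=B_a$ and $f_t=h_a$. Otherwise $\rho_a=2^{12}$. Order $B_a$ by Lemma 3.3, and cut it into consecutive sets $O_t$ whose sizes differ from $2^a\pi_t$ by less than 1. These sizes satisfy (3.6), and
$$|\lambda(O_t)-\pi_t\Lambda_a|\le2\sigma_a.$$
Define $f_t$ by the first equation in (3.6). Then the $f_t$ sum to $h_a$, and $|f_t-\pi_th_a|\le2\sigma_a$. Since $\pi_th_a\ge\gamma\rho_a\sigma_a/5>2\sigma_a$, we get $0\le f_t\le2\pi_th_a\le8h_a/k_a$. This establishes (3.6).

*Step 3: the vectors.* If $t$ has children, then (3.6) and (3.7) give $F_t\le|O_t|\sigma_{a+1}\le\lambda(O_t)$, and $\lambda(O_t)>0$. Let $\Delta_t$ be the diagonal matrix with entries $\lambda_i$ for $i\in O_t$ and zeros elsewhere. With $t^+$ the parent of $t$, put
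$$D_t=\Big(1-\frac{F_t}{\lambda(O_t)}\Big)\Delta_t+\frac{f_t}{\lambda(O_{t^+})}\Delta_{t^+}.$$
For a leaf, the first coefficient is taken to be 1. For the root, the second term is omitted.

Then $D_t\succeq0$, $\operatorname{Tr}D_t=L_t$, and the $D_t$ sum to the diagonal matrix of the spectrum. Nodes that are not near have matrices with disjoint supports. Moreover $\operatorname{rank}D_t\le10\rho_a$, while (3.4) and (3.5) give
$$\frac{L_t}{10\rho_a}\ge\frac{\gamma\sigma_a}{40}\ge2^{-14}\sigma_a .$$
So Lemma 3.2 applies to $D_t$ and the atoms at $t$. The resulting vectors satisfy statements 1 and 2. $\square$

We can now combine the modes.

**Theorem 3.1**

*For every $d\ge2$ there is $C_d$ such that $\kappa(\lambda)\le R/C_d$ implies the existence of real tensors satisfying (2.1). For fixed $d$, given $\lambda$ and an optimal solution of (2.2), the nonzero tensors can be computed with a number of arithmetic operations, comparisons and square roots that is polynomial in $r_1+\dots+r_d$.*

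*Proof.* Put
$$\beta=\frac{2^{-20}}{d(2^d+1)},\qquad M=\frac{5^d(2^d+1)}\beta,\qquad\eta=\frac1{2\cdot6^{d-1}M^{d+1}},\qquad\eta_s=6^{d-1}M^s\eta .$$
Let $C_d=1/c(d,\eta)$, and take the atoms of Lemma 3.4.

We regard the color as mode 0, and put $N_0(e)=R$ and $N_s(e)=2^{a_s(e)}$ for $s\ge1$. The modes $0,1,\dots,d$ will be processed in this order. At all times, each atom has a *position* in every mode:

- In mode 0, all atoms share one position before processing. Afterwards the position is the color. Only equal positions are near.
- In a mode $s\ge1$, the position before processing is the level, and two levels are near if they differ by at most 1. Afterwards the position is a node of the tree of $\lambda^s$.

In every case, a position is near at most five positions. The values of $N_s$ at near positions differ by a factor of at most 2. Positions that are near after processing were near before.

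For $u\in\{1,\dots,d\}$, call two distinct atoms *$u$-rivals* if their positions are near in all modes of $\{0,\dots,d\}\setminus\{u\}$. We show by induction on $s=0,\dots,d+1$ that, once the modes below $s$ have been processed,
$$\#\{u\text{-rivals of }e\}\le\eta_s\prod_{j\ge s,\ j\ne u}N_j(e)\qquad\text{for all }e\text{ and }u.\tag{3.8}$$

Let $s=0$. The $u$-rivals of $e$ lie on at most $3^{d-1}$ lines in direction $u$. For each of these lines, $N(\Gamma)$ is at most $2^{d-1}$ times its value for the line through $e$. By Lemma 3.4, the right side of (3.8) bounds the number of nonexceptional atoms on these lines. If $e$ is nonexceptional, this count includes $e$ itself, which makes up for the exceptional atom. So (3.8) holds.

Assume (3.8) for some $s\le d$. For each $u\ne s$ we define a graph $H_u$. Write
$$P(e)=\prod_{j>s,\ j\ne u}N_j(e),$$
and note that the values of $P$ at $u$-rivals differ by a factor of at most $2^d$. A *class* is a maximal set of atoms with equal positions in all modes other than $u$. The functions $N_s$ and $P$ are constant on each class. The graph $H_u$ has two kinds of edges:

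(a) If $\eta_sP(e)\le\beta$, join $e$ to all its $u$-rivals.

(b) Cut each class into groups of $\lfloor\beta N_s\rfloor+1$ atoms, the last one possibly smaller, and join any two atoms in the same group.

If $e$ lies on an edge of kind (a), then $\eta_sP(e)\le2^d\beta$. By (3.8), it then has at most $2^d\beta N_s(e)$ such edges. It has at most $\beta N_s(e)$ edges of kind (b). So in $H=\bigcup_{u\ne s}H_u$, every atom has degree at most $2^{-20}N_s(e)$.

If $s=0$, all degrees are less than $R$, and we color $H$ properly with $R$ colors by the greedy method. If $s\ge1$, the edges of $H$ join near levels in mode $s$, and we apply Lemma 3.5 to obtain nodes and vectors $y_e^s$. In both cases, the ends of an edge of $H$ are no longer near in mode $s$.

We check (3.8) for $s+1$. For $u=s$, the rivals and the product are unchanged, and $\eta_{s+1}\ge\eta_s$. Let $u\ne s$. If $\eta_sP(e)\le\beta$, then $e$ has no $u$-rivals left, by (a).

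Suppose that $\eta_sP(e)>\beta$. By (3.8), an old class has at most $1+\eta_sN_sP$ atoms, so it was cut into at most $1+\eta_sP/\beta$ groups. Each new class lies in an old class and, by (b), contains at most one atom from each group. The $u$-rivals of $e$ lie in at most $5^d$ new classes. Their number is therefore at most
$$5^d\Big(1+\frac{2^d\eta_sP(e)}\beta\Big)\le M\eta_sP(e)=\eta_{s+1}P(e).$$
This completes the induction.

Since $\eta_{d+1}=1/2$, no rivals remain at the end. Take two distinct atoms of the same color. For every $u$, there is a mode $s\ne u$ with $s\ge1$ in which their nodes are not near, so that their vectors are orthogonal. Hence they are orthogonal in at least two modes, and Lemma 3.1 gives (2.1).

Finally, in the notation of Lemma 3.4,
$$\sum_ax(a)\le K\sum_s\mathbf E[1/\sigma^s_{a_s}]\le2K\sum_sr_s .$$
The number of atoms is at most $2\sum_ax(a)+1$ plus the number of cells, so it is polynomial. Every step above is a direct computation, a greedy choice, or an application of Lemma 3.2. $\square$

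Together with the spectral decompositions of an optimal $U$, this procedure recovers a global minimizer of $(\mathrm{QTP}_R)$ whenever $\kappa(U)\le R/C_d$.

## 4. A class of multi-mode problems without relaxation gap

Any coupling gives an upper bound on $\kappa$. The product coupling gives one that involves only ranks and stable ranks.

**Theorem 4.1**

*Let $U\ne0$ be an optimal solution of (SDP). Put $r_s=\operatorname{rank}U_s$ and $\theta_s=\lambda_{\max}(U_s)/\operatorname{Tr}U_s$. Then*
$$\kappa(U)\le\max_u\ r_u\prod_{s\ne u}\theta_s.\tag{4.1}$$
*So (SDP) is tight for $(\mathrm{QTP}_R)$, for any $m$, if the right side is at most $R/C_d$.*

*Proof.* Put $b_u=r_u\prod_{s\ne u}\theta_s$ and take $\mathcal P=\lambda^1\otimes\cdots\otimes\lambda^d$. On a line in direction $u$, the sum in (2.2) is at most $b_u$ for $s=u$. For $s\ne u$, it is at most $\prod_{j\ne u,s}\theta_j$. This product is at most $\sqrt{b_ub_s}$, because $r_u\theta_u\ge1$ and $r_s\theta_s\ge1$. Now apply Theorem 2.2. $\square$

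The bound (4.1) holds for all spectra, and it shows that the constant in Theorem 2.1 cannot be removed. Uniform spectra of lengths $2,3,5$ have $\kappa\le5/6$, but no single tensor realizes them [11]. Hence $C_3>6/5$.

For cubic third-order tensors, the atoms can be arranged explicitly, which gives a small constant.

**Theorem 4.2**

*Let $d=3$ and $n_1=n_2=n_3=n$. Any three matrices in $\mathbb S^n_+$ with equal positive traces and stable ranks at least $\sqrt{8n}+21$ are the Gram matrices of one real tensor. Hence (SDP) is tight for $(\mathrm{QTP}_1)$, for any $m$, if it has such an optimal solution. For $n\ge2$, both statements fail with $\lceil\sqrt n\rceil-1$ in place of $\sqrt{8n}+21$.*

*Proof.* We may assume that the matrices are diagonal with trace 1. The hypothesis forces $n>21$. Put
$$k=\lceil\sqrt{n/2}\,\rceil+1\ge3,\qquad g=2k+2,\qquad N=g^2+g+1=4k^2+10k+7 .$$
Then $N/k<\sqrt{8n}+21$, so all eigenvalues are at most $k/N$. Also,
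$$\frac{N(k-2)}k=4k^2+2k-13-\frac{14}k\ge4(k-1)^2\ge2n.\tag{4.2}$$

Since $N\ge k^2$, we can split $\{0,\dots,N-1\}$ into consecutive segments of $k$ or $k+1$ integers. To a segment $S=\{x,\dots,x+j-1\}$ attach the window $[x/N,(x+j)/N]$.

Fix a mode. Order its $n$ eigenvalues by Lemma 3.3, and lay them out as consecutive intervals filling $[0,1]$. Let $D_S$ be the diagonal matrix whose entries are the lengths of the overlaps of these intervals with the window of $S$. It has trace $j/N$, and the matrices $D_S$ sum to the prescribed matrix. Each interval overlaps at most two windows in positive length, and these are consecutive.

If a run of $b$ intervals lies inside the window of $S$, then $b/n-k/N\le j/N$, so $b\le2nj/N$. By (4.2),
$$\operatorname{rank}D_S\le2nj/N+2\le j.$$

Take atoms $e\in\mathbb Z_N$ of weight $1/N$, all of one color. Note that $g^3\equiv1\pmod N$. In mode $s$, assign $e$ to the segment containing $g^{s-1}e\bmod N$. A segment of length $j$ receives $j$ atoms, so Lemma 3.2 provides vectors that realize $D_S$.

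Suppose that two distinct atoms $e,e'$ are not orthogonal in mode $s$. They lie in equal or consecutive segments, so $g^{s-1}(e-e')$ is congruent to an integer $z$ with $0<|z|\le g-1$. If this happened in two modes, then, because $g^3\equiv1$, there would be two such integers with $z'\equiv gz\pmod N$. This is impossible, since $0<|gz-z'|\le g^2-1<N$. So any two atoms are orthogonal in at least two modes, and Lemma 3.1 gives the tensor.

For the last claim, put $r=\lceil\sqrt n\rceil-1$. Take $U_1=U_2=\frac1r(I_r\oplus0)$ and $U_3=\frac1nI_n$, whose stable ranks are at least $r$. A tensor with the first two Gram matrices has $\operatorname{rank}G_3\le r^2<n$, so no tensor realizes this triple. Constraints that fix all entries of the $U_s$ then make (SDP) solvable and $(\mathrm{QTP}_1)$ infeasible. $\square$

We end with two consequences of Theorem 4.2.

First, let $0<\theta\le1/(\sqrt{8n}+21)$. Add the constraints $G_s(\mathcal X)\preceq\theta\|\mathcal X\|^2I$ to the cubic problem $(\mathrm{QTP}_1)$, and add $U_s\preceq\theta(\operatorname{Tr}U_s)I$ to (SDP). The two problems then have the same feasible triples of matrices. Their optimal values agree for all data, whatever the number and the signs of the constraints.

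Second, a coordinate of a uniformly random point of the probability simplex in $\mathbb R^n$ exceeds $\theta$ with probability $(1-\theta)^{n-1}$. So three such points are the spectra of a real $n\times n\times n$ tensor with probability at least
$$1-3n\exp\Big(-\frac{n-1}{\sqrt{8n}+21}\Big).$$

Theorems 2.1 and 4.2 also apply to Kronecker coefficients. By [9, 16], three partitions of the same integer have normalizations realized by a complex tensor exactly when some common multiple of them has a nonzero Kronecker coefficient. Such a multiple therefore exists if the normalized triple has $\kappa\le1/C_3$ or satisfies the hypothesis of Theorem 4.2, and it does not exist if $\kappa>1$.
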